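\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normq}[1]{\|#1\|^2}
\newcommand{\ul}{\underline{\lambda}}
\newcommand{\ol}{\overline{\lambda}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}

\begin{document}

\title{A short complexity proof for the inertial iteratively regularized extragradient method}
\author{Claude}
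\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the iteration-complexity bounds of Alves, Chen and Fukuda (2025) for their inertial extragradient method (IneIREG) for bilevel variational inequalities. The idea is that inertia, apart from a known additive error, only changes the coefficients in the sum that governs the non-inertial method, and that the new coefficients are still nondecreasing. One summation by parts then yields both optimality and feasibility, for diminishing and for constant regularization. The constants are no worse than the original ones, and the hypothesis that couples inertia to regularization is no longer needed. For diminishing regularization, a short supplement also removes the summability condition on the iterates. In the strongly monotone case, the triangle inequality suffices to handle the inertia.
\\
\\
2000 Mathematics Subject Classification: 90C33, 49J40, 65K15, 68Q25.
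\end{abstract}

\section{Introduction}

Let $F$ and $H$ be monotone maps on a compact convex set $X\subset\R^n$. The bilevel variational inequality problem is to
\begin{equation}\label{eq:prob}
\text{find } x\in Q \text{ with } \inner{H(x)}{z-x}\ge 0 \text{ for every } z\in Q,
\end{equation}
where the feasible set is given only implicitly, as
\[
Q\coloneqq\{x\in X\mid \inner{F(x)}{y-x}\ge 0 \text{ for every } y\in X\}.
\]
To avoid projecting onto $Q$, Samadi and Yousefian~\cite{SY} take extragradient (EG) steps~\cite{Kor} over $X$ for the operators $F+\eta_kH$. Alves, Chen and Fukuda~\cite{ACF} start each step from the extrapolated point $x_k+\alpha_k(x_k-x_{k-1})$ and call the resulting method IneIREG. Their main theorem \cite[Theorem~3.8]{ACF} concerns $\eta_k=\eta_0(k+1)^{-b}$ with $0<b<1$. It gives explicit bounds of order $k^{-(1-b)}$ on the upper-level gap (optimality) and of order $k^{-b}$ on the lower-level gap (feasibility).

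The work in that proof lies in estimating sums of the form
\begin{equation}\label{eq:two}
\sum_j t_j(\varphi_j-\varphi_{j+1})+\sum_j t_j\alpha_j(\varphi_j-\varphi_{j-1}),
\qquad \varphi_j=\normq{x_j-x},
\end{equation}
with $t_j=1/\eta_j$ for optimality and $t_j=1$ for feasibility. In \cite{ACF} the two sums are telescoped individually. Each varying coefficient produces a correction term, and the boundary terms must then be balanced against one another. To give the corrections the right sign, $(\alpha_j/\eta_j)$ is assumed to be nonincreasing. The calculation is made once for each gap \cite[Propositions~3.3 and~3.5]{ACF}, and twice more under strong monotonicity \cite[Propositions~4.6 and~4.7]{ACF}.

In this paper the second sum in \eqref{eq:two} is never estimated. It contains the same differences as the first, so \eqref{eq:two} is a single sum of non-inertial type, with coefficients $t_j-\alpha_{j+1}t_{j+1}$. These coefficients are nondecreasing, and Abel's summation by parts finishes the proof.

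\medskip
\noindent{\bf Main contributions.}
\begin{enumerate}[label=(\roman*)]
\item A short, self-contained proof of \cite[Theorem~3.8]{ACF} with the same constants (Theorem~\ref{the:main}). Both gap bounds are instances of Proposition~\ref{pro:key}, as are the bounds for constant regularization (Theorem~\ref{the:const}).
\item Weaker hypotheses. Merging the sums preserves a cancellation between them, so only $(\alpha_k)$ has to be nonincreasing, rather than $(\alpha_k/\eta_k)$. In particular, constant inertia is allowed. Corollary~\ref{cor:nosum}, which is not needed for (i), shows that the rates of \cite[Theorem~3.8]{ACF} also hold without its summability hypothesis.
\item A proof of the strongly monotone result \cite[Theorem~4.20]{ACF} with no summation by parts (Theorem~\ref{the:strong}).
\end{enumerate}

\noindent{\bf Related works.}
The closest works are \cite{ACF}, to which the algorithm and the form of the three theorems below are due, and its non-inertial predecessor \cite{SY}. From them we keep the device of dividing by $\eta_j$ and testing on $Q$. Our one-step estimate and its proof are the Euclidean case of Nemirovski's analysis \cite{Nem}. The expansion of the squared distance at the extrapolated point comes from Alvarez and Attouch~\cite{AA}, as does the idea, used in Corollary~\ref{cor:nosum}, of absorbing the inertial error into the decrease made by each step. Summation by parts on a bounded set is standard in online optimization \cite{Zin}, where a rearranged telescoping sum has also been used to allow constant momentum in Adam-type methods~\cite{AMMC}. For single-level problems, ergodic rates with constant inertia appear in \cite{AM}.

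Later papers obtain rates for other algorithms, including a double-loop scheme \cite{CMS}, an optimistic EG method \cite{DMSS} and a fast reflected forward-backward method \cite{BCCH}. The last of these papers also reports a Bregman variant of the inertial method, due to Chen, Hori and Fukuda. We know that variant only from this account and have not compared its proof with ours. We are not aware of any other proof of the bounds in \cite{ACF}.

\medskip
\noindent{\bf General notation and basic definitions.}
We write $P_C$ for the Euclidean projection onto a nonempty closed convex set $C$. This map is nonexpansive, and $p=P_C(z)$ satisfies $\inner{z-p}{v-p}\le0$ for all $v\in C$. As in \cite{ACF}, $D_X>0$ is the diameter of $X$, and
\[
C_H\coloneqq\sup_{x\in X}\norm{H(x)},\qquad B_H\coloneqq\sup_{x\in Q}\norm{H(x)}.
\]
Given $\sigma>0$ and $\mathcal M\ge1$, we call $Q$ \emph{$\sigma$-weakly sharp of order $\mathcal M$} if $\inner{F(x)}{y-x}\ge\sigma\dist(y,Q)^{\mathcal M}$ whenever $x\in Q$ and $y\in X$.

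\begin{definition}[Dual gap function]
For a map $G$ defined on a nonempty set $C$, let
\[
\Gap(y,G,C)\coloneqq\sup_{x\in C}\,\inner{G(x)}{y-x}.
\]
\end{definition}

The following lower bounds, known from \cite{SY,ACF}, do not involve the algorithm.

\begin{proposition}\label{pro:lower}
Let $Q\neq\emptyset$ and $y\in X$. Then $\Gap(y,F,X)\ge0$ and $\Gap(y,H,Q)\ge-B_H\dist(y,Q)$. If $Q$ is $\sigma$-weakly sharp of order $\mathcal M$, then also
\[
\Gap(y,H,Q)\ge-B_H\big(\Gap(y,F,X)/\sigma\big)^{1/\mathcal M}.
\]
\end{proposition}

\begin{proof}
For the first inequality, take $x=y$ in the supremum. For the second, take the supremum over $x\in Q$ in $\inner{H(x)}{y-x}\ge-B_H\norm{y-x}$. The third follows from the second, since weak sharpness gives $\sigma\dist(y,Q)^{\mathcal M}\le\Gap(y,F,X)$.
\end{proof}

\noindent{\bf Organization of the paper.}
Section~\ref{sec:alg} recalls the method and the estimate for one step. Section~\ref{sec:mono} proves the main theorem and its variants. Section~\ref{sec:strong} treats strongly monotone $H$, and Section~\ref{sec:concl} concludes.

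\section{The algorithm and a preliminary result}\label{sec:alg}

We work throughout in the setting of \cite{ACF}.

\begin{assumption}\label{assu:basic}
\begin{enumerate}[label=(\alph*)]
\item The sets $X\subset\Omega\subset\R^n$ are nonempty, closed and convex, and $X$ is bounded.
\item On $\Omega$, the maps $F$ and $H$ are monotone and have Lipschitz constants $L_F>0$ and $L_H>0$.
\item $Q\ne\emptyset$.
\end{enumerate}
\end{assumption}

For $\eta_k>0$, the map $G_k\coloneqq F+\eta_kH$ is then monotone, with Lipschitz constant $L_k\coloneqq L_F+\eta_kL_H$.

\medskip
\begin{algorithm}[H]
\caption{The IneIREG method of \cite{ACF} for problem \eqref{eq:prob}}\label{alg:main}
\KwIn{$x_{-1}=x_0\in X$}
\For{$k=0,1,\dots$}{
Select $\alpha_k\ge0$, $\lambda_k>0$ and $\eta_k>0$, and set
\[
\begin{aligned}
w_k&=x_k+\alpha_k(x_k-x_{k-1}), &\qquad w_k'&=P_\Omega(w_k),\\
y_k&=P_X\big(w_k-\lambda_kG_k(w_k')\big), &\qquad x_{k+1}&=P_X\big(w_k-\lambda_kG_k(y_k)\big).
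\end{aligned}
\]
}
\end{algorithm}
\medskip

The projections enter the analysis through the membership $x_k,y_k\in X$ and the classical EG estimate, which we prove in full.

\begin{lemma}\label{lem:eg}
For every $x\in X$ and $j\ge0$,
\[
2\lambda_j\inner{G_j(y_j)}{y_j-x}\le\normq{w_j-x}-\normq{x_{j+1}-x}-R_j,
\]
where
\[
R_j\coloneqq\normq{w_j-y_j}+\normq{y_j-x_{j+1}}-2\lambda_jL_j\norm{w_j-y_j}\,\norm{y_j-x_{j+1}}
\]
is nonnegative whenever $\lambda_jL_j\le1$.
\end{lemma}

\begin{proof}
If $p=P_X(w-g)$ and $v\in X$, then
\[
2\inner{g}{p-v}\le2\inner{w-p}{p-v}=\normq{w-v}-\normq{w-p}-\normq{p-v}.
\]
For $(p,v)=(x_{j+1},x)$ and $(p,v)=(y_j,x_{j+1})$, this reads
\begin{align*}
2\lambda_j\inner{G_j(y_j)}{x_{j+1}-x}&\le\normq{w_j-x}-\normq{w_j-x_{j+1}}-\normq{x_{j+1}-x},\\
2\lambda_j\inner{G_j(w_j')}{y_j-x_{j+1}}&\le\normq{w_j-x_{j+1}}-\normq{w_j-y_j}-\normq{y_j-x_{j+1}}.
\end{align*}
Add the two lines and use $\norm{G_j(y_j)-G_j(w_j')}\le L_j\norm{y_j-w_j'}\le L_j\norm{y_j-w_j}$, which holds because $y_j\in\Omega$. The sign of $R_j$ follows from $2uv\le u^2+v^2$.
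\end{proof}

\section{Iteration-complexity of Algorithm \ref{alg:main} for monotone operators}\label{sec:mono}

The following conditions are in force for the whole section.

\begin{assumption}\label{assu:par}
\begin{enumerate}[label=(\alph*)]
\item The sequences $(\alpha_k)$ and $(\eta_k)$ are nonincreasing, and $\alpha_0\le1$.
\item $0<\ul\le\lambda_k\le\ol\le1/L_0$ for every $k\ge0$.
\end{enumerate}
\end{assumption}

\begin{remark}
Assumption~\ref{assu:par} gives $\lambda_kL_k\le1$, and hence $R_k\ge0$. It is weaker than \cite[Assumption~3.1(a)--(c)]{ACF}, where $(\alpha_k/\eta_k)$ is required to be nonincreasing in place of $(\alpha_k)$. Indeed, in that case $\alpha_k=(\alpha_k/\eta_k)\,\eta_k$ is a product of nonnegative nonincreasing sequences.
\end{remark}

As in \cite{ACF}, the inertial errors and the ergodic means are
\[
\delta_j\coloneqq\alpha_j(1+\alpha_j)\normq{x_j-x_{j-1}},\qquad
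\overline y_k\coloneqq\frac1{\Lambda_k}\sum_{j=0}^{k-1}\lambda_jy_j,\quad\text{where}\quad
\Lambda_k\coloneqq\sum_{j=0}^{k-1}\lambda_j\ge\ul\,k.
\]
Every upper bound in this section comes from the next proposition.

\begin{proposition}[\bf Inertia as a change of weights]\label{pro:key}
Let $(t_j)_{j\ge0}$ be positive, nondecreasing and concave, so that $0\le t_{j+1}-t_j\le t_j-t_{j-1}$ for $j\ge1$. Then, for every $x\in X$ and $k\ge1$,
\begin{equation}\label{eq:key}
2\sum_{j=0}^{k-1}t_j\lambda_j\inner{G_j(x)}{y_j-x}\le(t_{k-1}+t_1-t_0)D_X^2+\sum_{j=0}^{k-1}t_j(\delta_j-R_j).
\end{equation}
\end{proposition}

\begin{proof}
Put $\varphi_j\coloneqq\normq{x_j-x}\in[0,D_X^2]$. Expanding the square gives $\normq{w_j-x}=\varphi_j+\alpha_j(\varphi_j-\varphi_{j-1})+\delta_j$. By Lemma~\ref{lem:eg} and the monotonicity of $G_j$, it therefore suffices to show that
\[
S\coloneqq\sum_{j=0}^{k-1}t_j\big[(\varphi_j-\varphi_{j+1})-\alpha_j(\varphi_{j-1}-\varphi_j)\big]\le(t_{k-1}+t_1-t_0)D_X^2 .
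\]
As $S$ does not involve $\alpha_k$, we may take $\alpha_k=0$. Since $\varphi_{-1}=\varphi_0$,
\[
S=\sum_{j=0}^{k-1}c_j(\varphi_j-\varphi_{j+1}),\qquad c_j\coloneqq t_j-\alpha_{j+1}t_{j+1},
\]
and $c_{k-1}=t_{k-1}$. The new weights are nondecreasing, because $\alpha_{j+1}\le\alpha_j\le1$ gives
\begin{equation}\label{eq:mono}
c_j-c_{j-1}\ge(t_j-t_{j-1})-\alpha_j(t_{j+1}-t_j)\ge0\qquad(1\le j\le k-1).
\end{equation}
Set $c_{-1}\coloneqq t_0-t_1$, so that $c_{-1}\le\min\{0,c_0\}$. Summation by parts now yields
\[
S=c_{-1}\varphi_0+\sum_{j=0}^{k-1}(c_j-c_{j-1})\varphi_j-t_{k-1}\varphi_k\le(t_{k-1}-c_{-1})D_X^2.\qedhere
\]
\end{proof}

\subsection{Iteration-complexity with diminishing regularization}

\begin{assumption}\label{assu:dim}
There are $\eta_0\in(0,1]$ and $b\in(0,1)$ such that $\eta_k=\eta_0(k+1)^{-b}$ for every $k\ge0$.
\end{assumption}

We can now prove \cite[Theorem~3.8]{ACF}, under our weaker condition on $(\alpha_k)$.

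\begin{theorem}[\bf Optimality and Feasibility]\label{the:main}
Let Assumptions \ref{assu:par} and \ref{assu:dim} hold, and suppose that $s\coloneqq\sum_{j=0}^\infty\delta_j/\eta_j$ is finite. Then, for every $k\ge1$:
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\displaystyle -B_H\dist(\overline y_k,Q)\le\Gap(\overline y_k,H,Q)\le\frac{D_X^2}{2^{1-b}\,\ul\,\eta_0\,k^{1-b}}+\frac{s}{2\ul\,k}$.
\item $\displaystyle 0\le\Gap(\overline y_k,F,X)\le E_k\coloneqq\frac{D_X^2+s}{2\ul\,k}+\frac{\eta_0\,\ol\,C_HD_X}{(1-b)\,\ul\,k^b}$.
\item $\Gap(\overline y_k,H,Q)\ge-B_H(E_k/\sigma)^{1/\mathcal M}$, provided that $Q$ is $\sigma$-weakly sharp of order $\mathcal M\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $x\in Q$ and the concave weights $t_j=1/\eta_j=(j+1)^b/\eta_0$ in \eqref{eq:key}. Since $\inner{F(x)}{y_j-x}\ge0$ and $(2^b-1)(k^b-1)\ge0$, we get
\[
2\Lambda_k\inner{H(x)}{\overline y_k-x}\le\frac{k^b+2^b-1}{\eta_0}D_X^2+s\le\frac{(2k)^b}{\eta_0}D_X^2+s.
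\]

(b) Take $x\in X$ and $t_j\equiv1$ in \eqref{eq:key}. Since $|\inner{H(x)}{y_j-x}|\le C_HD_X$ and $\eta_j\le1$, we get
\[
2\Lambda_k\inner{F(x)}{\overline y_k-x}\le D_X^2+s+2\ol\,C_HD_X\sum_{j=0}^{k-1}\eta_j,
\qquad\text{where}\quad
\sum_{j=0}^{k-1}\eta_j\le\int_0^k\frac{\eta_0\,d\tau}{\tau^{b}}=\frac{\eta_0k^{1-b}}{1-b}.
\]

In both cases, divide by $2\Lambda_k\ge2\ul\,k$ and take the supremum over $x$ to obtain the upper bound. The lower bounds, including (c), then follow from Proposition~\ref{pro:lower} with $y=\overline y_k\in X$.
\end{proof}

\begin{remark}
Under the original hypothesis that $(\alpha_j/\eta_j)$ is nonincreasing, even \eqref{eq:mono} can be skipped. For $t_j=1/\eta_j$, the sequence $c_j=1/\eta_j-\alpha_{j+1}/\eta_{j+1}$ is then a nondecreasing sequence minus a nonincreasing one, and $c_0\ge(1-\alpha_0)/\eta_0\ge0$. So concavity is not needed, we may take $c_{-1}=0$, and \eqref{eq:key} holds without the term $t_1-t_0$. This proves \cite[Proposition~3.3]{ACF} for every nonincreasing $(\eta_j)$, and it improves the denominator $2^{1-b}$ in (a) to $2$.
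\end{remark}

The proof of the main theorem is complete, and it used only the sign of $R_j$. Keeping $R_j$ lets us replace the hypothesis $s<\infty$, which depends on the iterates, by a condition on the parameters.

\begin{corollary}[\bf No summability condition]\label{cor:nosum}
Let Assumptions \ref{assu:par} and \ref{assu:dim} hold, and let $m\ge0$ be an integer such that $8\alpha_j+\lambda_jL_j\le1$ for all $j\ge m$. Then, whether or not $s$ is finite, the conclusions of Theorem~\ref{the:main} hold with $s$ replaced by $s_m\coloneqq\frac32\sum_{j=0}^m\delta_j/\eta_j$.
\end{corollary}

\begin{proof}
Let $j\ge m$, so that $\alpha_{j+1}\le\alpha_j\le1/8$. From $2uv\le u^2+v^2$ and $x_{j+1}-x_j=(x_{j+1}-w_j)+\alpha_j(x_j-x_{j-1})$ we obtain
\begin{align*}
R_j&\ge(1-\lambda_jL_j)\big(\normq{w_j-y_j}+\normq{y_j-x_{j+1}}\big)\ge4\alpha_j\normq{x_{j+1}-w_j},\\
\normq{x_{j+1}-x_j}&\le(1+\alpha_j)\normq{x_{j+1}-w_j}+\delta_j.
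\end{align*}
Consequently,
\[
\delta_{j+1}\le\tfrac98\alpha_j\normq{x_{j+1}-x_j}\le\tfrac{81}{256}R_j+\tfrac9{64}\delta_j\le\tfrac13R_j+\tfrac16\delta_j.
\]
Both weight sequences in the proof of Theorem~\ref{the:main} satisfy $t_{j+1}\le2t_j$, so
\[
t_j(\delta_j-R_j)\le\tfrac32\,(t_j\delta_j-t_{j+1}\delta_{j+1})\qquad(j\ge m).
\]
They also satisfy $t_j\le1/\eta_j$. Hence the last sum in \eqref{eq:key} is at most $\sum_{j<m}t_j\delta_j+\frac32t_m\delta_m\le s_m$. Bounding that sum was the only role of $s$.
\end{proof}

\begin{remark}
\begin{enumerate}[label=(\roman*)]
\item If $(\alpha_j/\eta_j)$ is nonincreasing, as in \cite{ACF}, then a suitable $m$ always exists. In this case $\alpha_j\le(j+1)^{-b}$, while $1-\lambda_jL_j\ge1-L_j/L_0=(1-(j+1)^{-b})\,\eta_0L_H/L_0$. So it is enough that $(m+1)^b\ge1+8L_0/(\eta_0L_H)$. The rates in \cite[Theorem~3.8]{ACF} therefore hold without \cite[Assumption~3.1(d)]{ACF}.
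\item If $\alpha_j\equiv\alpha\le(1-\ol L_0)/8$, we may take $m=0$. Since $\delta_0=0$, the bounds then hold with $s$ replaced by zero.
\end{enumerate}
\end{remark}

\subsection{Iteration-complexity with constant regularization}

When $\eta_k\equiv\eta$, one gap controls both levels. If $y\in X$ and $\Gap(y,F+\eta H,X)\le\Gamma$, then
\begin{equation}\label{eq:split}
\Gap(y,H,Q)\le\Gamma/\eta\qquad\text{and}\qquad\Gap(y,F,X)\le\Gamma+\eta\,C_HD_X,
\end{equation}
because $\inner{F(x)}{y-x}\ge0$ for $x\in Q$ and $|\inner{H(x)}{y-x}|\le C_HD_X$ for $x\in X$. Given a tolerance $\varepsilon>0$, consider the choice
\begin{equation}\label{eq:eta}
\eta=\frac{\varepsilon}{2\mathcal D_0},\qquad\text{where}\quad\mathcal D_0>0\quad\text{and}\quad\mathcal D_0\ge C_HD_X.
\end{equation}
With this choice, both gaps in \eqref{eq:split} are at most $\varepsilon$ as soon as $\Gamma\le\min\{\eta\varepsilon,\varepsilon/2\}$.

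\begin{theorem}[\bf Optimality and Feasibility]\label{the:const}
Let Assumption~\ref{assu:par} hold with $\eta_k\equiv\eta$, and suppose that $\widehat s\coloneqq\sum_{j=0}^\infty\delta_j$ is finite. For every $k\ge1$, the bounds \eqref{eq:split} hold with $y=\overline y_k$ and $\Gamma=(D_X^2+\widehat s)/(2\ul\,k)$. Under \eqref{eq:eta}, both gaps are at most $\varepsilon$ whenever
\[
k\ge\frac{D_X^2+\widehat s}{\ul}\,\max\left\{\frac{\mathcal D_0}{\varepsilon^2},\frac1\varepsilon\right\}.
\]
\end{theorem}

\begin{proof}
Taking $t_j\equiv1$ in \eqref{eq:key} gives $\Gap(\overline y_k,F+\eta H,X)\le\Gamma$. The condition on $k$ says exactly that $\Gamma\le\min\{\eta\varepsilon,\varepsilon/2\}$.
\end{proof}

\begin{remark}
Together with the lower bounds of Proposition~\ref{pro:lower}, this gives \cite[Theorems~3.12 and~3.13]{ACF}. There, $C_HD_X$ carries an additional factor $\ol/\ul\ge1$ in both \eqref{eq:split} and \eqref{eq:eta}.
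\end{remark}

\section{Iteration-complexity of Algorithm \ref{alg:main} for strongly monotone $H$}\label{sec:strong}

In the strongly monotone setting of \cite{ACF} the inertial parameters decay geometrically, and we can treat the extrapolation as a perturbation of size at most $\alpha_jD_X$. The following conditions replace Assumption~\ref{assu:par}.

\begin{assumption}\label{assu:strong}
\begin{enumerate}[label=(\alph*)]
\item For some $\mu>0$, we have $\inner{H(x)-H(y)}{x-y}\ge\mu\normq{x-y}$ for all $x,y\in X$.
\item $\eta_k\equiv\eta$ and $0<\ul\le\lambda_k\le\ol<1/L$, where $L\coloneqq L_F+\eta L_H$.
\item $\alpha_kp_{k-1}\le1$ for every $k\ge0$, where
\[
p_{-1}\coloneqq1,\qquad p_k\coloneqq\frac{p_{k-1}}{1-\beta_k},\qquad
\beta_k\coloneqq\left(\frac1{1-\lambda_k^2L^2}+\frac1{2\lambda_k\eta\mu}\right)^{-1}.
\]
\end{enumerate}
\end{assumption}

Condition (c) follows by induction from the requirements $\alpha_0\le1$ and $\alpha_{k+1}\le(1-\beta_k)\alpha_k$ of \cite{ACF}. Following that paper, we set
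\[
\beta\coloneqq\left(\frac1{1-\ol^{\,2}L^2}+\frac1{2\ul\,\eta\mu}\right)^{-1},\qquad
\widetilde y_k\coloneqq\frac{\sum_{j=0}^{k-1}\lambda_jp_jy_j}{\sum_{j=0}^{k-1}\lambda_jp_j},
\]
so that $0<\beta\le\beta_k<1$.

\begin{theorem}[\bf Optimality and Feasibility]\label{the:strong}
Let Assumption~\ref{assu:strong} hold. For every $k\ge1$, the bounds \eqref{eq:split} hold with $y=\widetilde y_k$ and $\Gamma=k(1-\beta)^kD_X^2/\ul$. Under \eqref{eq:eta} with $\mathcal D_0>\varepsilon$, both gaps are at most $\varepsilon$ for every $k\ge1$ such that
\begin{equation}\label{eq:kstrong}
k\ge\left(\frac1{1-\ol^{\,2}L^2}+\frac{\mathcal D_0}{\ul\,\mu\,\varepsilon}\right)
\log\left(\frac{2(k+1)D_X^2\mathcal D_0}{\ul\,\varepsilon^2}\right).
\end{equation}
\end{theorem}

\begin{proof}
Fix $x\in X$, and put $G\coloneqq F+\eta H$, $q\coloneqq1-\beta$ and $\varphi_j\coloneqq\normq{x_j-x}$. We first derive the contraction found in \cite[Corollary~4.5]{ACF}. Completing the square gives $R_j\ge(1-\lambda_j^2L^2)\normq{w_j-y_j}$. By the triangle and Cauchy--Schwarz inequalities,
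\[
\beta_j\normq{w_j-x}\le\beta_j\big(\norm{w_j-y_j}+\norm{y_j-x}\big)^2\le R_j+2\lambda_j\eta\mu\normq{y_j-x}.
\]
Since $G$ is $\eta\mu$-strongly monotone on $X$, Lemma~\ref{lem:eg} multiplied by $p_j$ yields
\begin{equation}\label{eq:contr}
2\lambda_jp_j\inner{G(x)}{y_j-x}\le p_{j-1}\normq{w_j-x}-p_j\varphi_{j+1}.
\end{equation}
For $j=0$ we have $w_0=x_0$. For $j\ge1$, the triangle inequality and $\alpha_j\le1/p_{j-1}\le q^j$ give
\[
p_{j-1}\normq{w_j-x}\le p_{j-1}\big(\sqrt{\varphi_j}+\alpha_jD_X\big)^2\le p_{j-1}\varphi_j+(2+q^j)D_X^2.
\]
Let $T\coloneqq\sum_{j=0}^{k-1}q^j\ge1$. Summing \eqref{eq:contr}, we find
\[
2\sum_{j=0}^{k-1}\lambda_jp_j\inner{G(x)}{y_j-x}\le\big(2(k-1)+T\big)D_X^2\le2kTD_X^2.
\]
On the other hand, $\sum_{j=0}^{k-1}\lambda_jp_j\ge\ul\sum_{j=0}^{k-1}q^{-j-1}=\ul\,q^{-k}T$. Dividing gives $\Gap(\widetilde y_k,G,X)\le\Gamma$, and \eqref{eq:split} follows.

Under \eqref{eq:eta}, condition \eqref{eq:kstrong} reads $\beta k\ge\log\big((k+1)D_X^2/(\ul\,\eta\varepsilon)\big)$. As $q^k\le e^{-\beta k}$, it implies $\Gamma\le\eta\varepsilon$. Finally, $\eta\varepsilon\le\varepsilon/2$ because $\mathcal D_0>\varepsilon$.
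\end{proof}

\begin{remark}
Theorem~\ref{the:strong} and Proposition~\ref{pro:lower} contain \cite[Theorem~4.20]{ACF}. They also give the rates in \cite[Corollaries~4.14 and~4.18]{ACF}, with $k$ in place of $k+1$.
\end{remark}

\section{Conclusions}\label{sec:concl}

The main theorem of \cite{ACF} follows from the classical EG estimate and one summation by parts, once the inertial term is absorbed into the weights. The same inequality covers constant regularization, admits constant inertia, and leads to the same rates without a summability condition on the iterates. Under strong monotonicity, the inertia allowed in \cite{ACF} is small enough to be controlled by the triangle inequality. We have not tried to optimize the constant $8$ in Corollary~\ref{cor:nosum}.

\end{document}
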